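# Loss Bounds for Sequence Prediction when the Loss is Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces probabilities for the symbols of an arbitrary sequence over an alphabet of size $N$, and users act optimally on these probabilities. The U-calibration error $U_n$ is the expected regret, after $n$ rounds, of the user who turns out to be worst off, among all users with bounded losses. For $N=2$ its optimal order is $\sqrt n$. For larger alphabets this order was known for a loss fixed in advance, but the exponent in the known bounds on $U_n$ tends to 1 as $N$ grows. Luo, Senapati and Sharan left the optimal rate open.

We construct a forecaster with $U_n=O(\sqrt{n\log n})$ for every fixed $N$, even against adaptive adversaries. A version based on Bayes mixtures and the Hellinger distance satisfies, with high probability, $L_n\le L_n^*+2\sqrt{L_n^*D_n}+D_n$ for all bounded losses and all $n$ at once. Here $L_n$ is the user's loss, $L_n^*$ is the loss of the best constant action, and $D_n=O(\log^2n)$. Our constants are $N^{O(N)}$. We also show that the fixed-loss rate $\sqrt{Nn}$ is unattainable: every forecaster has worst-case $U_n=\Omega(n/\log N)$ for $n$ up to order $N^2/\log^2N$.

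## 1 Introduction

**Setup.** Hutter [Hut03] showed that one Bayes mixture serves all bounded losses. If the data come from a member $\mu$ of a countable class, acting on the mixture costs at most $2\sqrt{LD}+2D$ more than the expected loss $L$ of acting on $\mu$. The quantity $D$ is at most the logarithm of the inverse prior weight of $\mu$. The argument has two independent parts. Dominance of the mixture bounds a total entropy or Hellinger distance in which no loss appears. An elementary inequality then converts that bound into a bound for any loss.

U-calibration [KLST23] asks for a loss-independent forecaster on individual sequences, with the best constant action as benchmark. Such a forecaster must randomize, so it matters whether the loss is chosen before or after its coin flips. The first case was solved in [LSS24]. The second is what one needs to promise that *no* user ends up with large regret. It was left open there for more than two symbols.

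We apply Hutter's two-part argument to realized symbol counts. Its first part then gives a single event on which all losses are controlled, at a price for each distinct forecast. The main new ingredient is a way to manage with $O(\log n)$ distinct forecasts.

**Contents.** Section 2 fixes notation. Section 3 uses a Bayes mixture to keep symbol counts close to prescribed convex cones. Section 4 states the loss bounds and compares them with earlier ones. Section 5 constructs the forecaster and proves the bounds. Section 6 proves the lower bound for large alphabets. Section 7 discusses extensions and the remaining gaps.

## 2 Preliminaries

**Sequences and forecasts.** The alphabet is $\mathcal X=\{1,\dots,N\}$ with $N\ge2$, and $\Delta$ is the set of probability vectors on it. Coordinates of a vector are written $v(x)$. The unit vectors are $e_x$, and $\mathbf 1$ is the all-ones vector.

In round $t$ the forecaster draws $p_t\in\Delta$ and an adversary chooses $x_t\in\mathcal X$. The two choices are conditionally independent given the past. An *adaptive* adversary may use all earlier forecasts. An *oblivious* one fixes the sequence beforehand.

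**Losses.** A user has a set of actions, each with a loss vector in $[0,1]^N$. Given a forecast $p$, the user takes an action of least $p$-expected loss, breaking ties by any fixed rule. Let $\ell_p$ be the loss vector of that action. Then
$$\langle \ell_p,p\rangle\le\langle \ell_{p'},p\rangle\qquad\text{for all }p,p'\in\Delta .$$
A *loss* is any map $\ell:\Delta\to[0,1]^N$ with this property, that is, any bounded proper scoring rule. Continuity is not assumed.

For $v\in\mathbb R_+^N$ let $\phi(v):=\min_p\langle\ell_p,v\rangle$. For $v\neq0$ the minimum is attained at $p=v/|v|_1$. The function $\phi$ is nonnegative and positively homogeneous, and $\phi(v)+\phi(v')\le\phi(v+v')$.

**Distance measures.** For $Y,Q\in\mathbb R_+^N$, not necessarily normalized, the Hellinger and square distances are
$$h(Y,Q):=\sum_x\Big(\sqrt{Y(x)}-\sqrt{Q(x)}\Big)^2,\qquad s(Y,Q):=|Y-Q|_2^2 .$$
We write $\rho$ for either one, and $\rho(Y,C):=\inf_{Q\in C}\rho(Y,Q)$. In both cases $\sqrt\rho$ is a metric, $\rho(Y,\cdot)$ is convex, and $\rho(Y,Y+e_x)\le1$.

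For finitely many $Y_b,Q_b\in\mathbb R_+^N$ and any $f_b\in[0,1]^N$, Minkowski's inequality gives
$$\Bigg|\sqrt{\sum_b\langle f_b,Y_b\rangle}-\sqrt{\sum_b\langle f_b,Q_b\rangle}\,\Bigg|\;\le\;\sqrt{\sum_b h(Y_b,Q_b)} .\tag{1}$$
The right-hand side does not involve the $f_b$, so they may be chosen in hindsight.

## 3 Convergence of Counts to Cones

A *cell* $b$ carries a closed convex cone $C_b\subseteq\mathbb R_+^N$ that contains a strictly positive vector. Suppose that in each round we are offered a finite menu of cells, determined by the past, whose cones cover $\mathbb R_+^N$. We select one cell before seeing $x_t$. The count vector $Y_b$ is the sum of $e_{x_t}$ over the rounds so far in which $b$ was selected. We want each $Y_b$ to stay near $C_b$.

Fix such a cone $C$. For each $V\in\mathbb N_0^N$ choose an $h$-nearest point $Q\in C$ and put
$$\beta_V(x):=\sqrt{V(x)/Q(x)},\qquad w_V:=\prod_x\frac1{(V(x)+1)(V(x)+2)},$$
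with $\beta_V(x):=0$ if $V(x)=0$. The weights $w_V$ sum to 1. With the convention $0^0=1$, define the mixture
$$\xi_C(Y):=\sum_{V}w_V\prod_x\beta_V(x)^{Y(x)},\qquad Y\in\mathbb N_0^N .$$

**Theorem 1 (Convergence of counts).** *The mixture is well defined and finite, $\xi_C(0)=1$, and the following hold.*

*(i) For either distance, every coordinate of a nearest point to $Y$ in $C$ is at most $|Y|_1$.*

*(ii) $\xi_C(Y)\ge w_Y\,e^{h(Y,C)}$.*

*(iii) $\sum_xq(x)\,\xi_C(Y+e_x)\le\xi_C(Y)$ for all $q\in C\cap\Delta$.*

*(iv) There is a randomized selection rule, the $h$-rule, such that for every adaptive adversary and every $\delta\in(0,1)$, with probability at least $1-\delta$, at all times $n$,*
$$\sum_bh(Y_b,C_b)\le 2N\ln(n+2)\cdot\#\{b:Y_b\ne0\}+\ln\tfrac1\delta .$$

*(v) There is a randomized selection rule, the $s$-rule, such that $\mathbf E\sum_bs(Y_b,C_b)\le n$ at time $n$ for every adaptive adversary.*

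**Proof.** Nearest points exist because $C$ is closed and both distances are continuous and coercive. Let $Q$ be $h$-nearest to $Y$, and write
$$h(Y,Q)=|Y|_1+|Q|_1-2\sum_x\sqrt{Y(x)Q(x)} .$$
For $q\in C$ and $\tau\ge0$ we have $Q+\tau q\in C$. Hence the right derivative of $h(Y,Q+\tau q)$ at $\tau=0$ is nonnegative.

If $Q(x)=0<Y(x)$ for some $x$, a strictly positive $q$ would make this derivative $-\infty$. So $\beta_Y$ is well defined, and the derivative condition reads
$$\langle\beta_Y,q\rangle\le|q|_1\qquad\text{for all }q\in C.\tag{2}$$
Taking $q$ strictly positive in (2) bounds all $\beta_V$ uniformly, so $\xi_C$ is finite. Applying (2) to each term of the mixture gives (iii).

Optimality of $Q$ among its multiples gives $|Q|_1=\sum_x\sqrt{Y(x)Q(x)}$. Thus $h(Y,C)=|Y|_1-|Q|_1$, which proves (i) for $h$. For $s$, projection onto a closed convex cone does not increase the Euclidean norm, and $|Y|_2\le|Y|_1$.

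By $\ln z\ge1-1/z$,
$$\sum_{x:Y(x)>0}Y(x)\ln\beta_Y(x)\ge|Y|_1-\sum_x\sqrt{Y(x)Q(x)}=h(Y,C).$$
The mixture dominates its term $V=Y$, so (ii) follows.

For a cell $b$ on the menu and a symbol $x$, set
$$A_{bx}:=\frac{\xi_{C_b}(Y_b+e_x)}{\xi_{C_b}(Y_b)}\quad(h\text{-rule}),\qquad A_{bx}:=s(Y_b+e_x,C_b)-s(Y_b,C_b)\quad(s\text{-rule}).$$
In both cases $\sum_xq(x)A_{bx}\le1$ whenever $q\in C_b\cap\Delta$. For the $h$-rule this is (iii). For the $s$-rule, let $Q$ be $s$-nearest to $Y_b$. Then $Q+q\in C_b$, and
$$\sum_xq(x)\,|Y_b+e_x-Q-q|_2^2=s(Y_b,C_b)+1-|q|_2^2 .$$

Every $q\in\Delta$ lies in some cone of the menu. By the minimax theorem there is therefore a distribution $\pi$ on the menu with $\sum_b\pi(b)A_{bx}\le1$ for every $x$. The rule draws $b$ from $\pi$. Summing over rounds proves (v).

Under the $h$-rule, $\prod_b\xi_{C_b}(Y_b)$ is a nonnegative supermartingale starting at 1. By Ville's inequality it never exceeds $1/\delta$, with probability at least $1-\delta$. Cells with $Y_b=0$ contribute a factor 1. For the others use (ii) and $w_{Y_b}\ge(n+2)^{-2N}$. This proves (iv). $\square$

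For $q\in C\cap\Delta$, the quantity $\xi_C$ is the likelihood ratio against $q$ of a Bayes mixture of the i.i.d. semimeasures with symbol probabilities $q(x)\beta_V(x)$. The passage from dominance to a Hellinger bound follows [Hut03]. Obtaining bets from projections is familiar from safe testing [GHK24]. The minimax step is that of approachability, calibration and defensive forecasting [Bla56, Per14, VTS05], and part (v) is Blackwell's argument.

## 4 Loss Bounds

**Setup.** The total loss of a user and that of the best constant action are
$$L_n^\ell:=\sum_{t=1}^n\ell_{p_t}(x_t),\qquad L_n^{\ell*}:=\phi\Big(\sum_{t=1}^ne_{x_t}\Big).$$
The *U-calibration error* and the weaker *pseudo* U-calibration error are
$$U_n:=\mathbf E\Big[\sup_\ell\big(L_n^\ell-L_n^{\ell*}\big)\Big],\qquad U_n^{\rm ps}:=\sup_\ell\mathbf E\big[L_n^\ell-L_n^{\ell*}\big].$$
Both suprema range over all losses. For $n\ge1$ put
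$$M_n:=3N(25N)^N\log_2(n+1).$$

**Theorem 2 (Loss bound).** *There are two forecasters, $F_h$ and $F_s$, which depend only on $N$ and issue at most $M_n$ distinct forecasts in the first $n$ rounds. Against every adaptive adversary they satisfy the following.*

*(i) For $F_h$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $n$ and all losses $\ell$,*
$$L_n^\ell-L_n^{\ell*}\le2\sqrt{L_n^{\ell*}D_n}+D_n,\qquad D_n:=10NM_n\ln(n+2)+5\ln\tfrac1\delta .$$

*(ii) For $F_s$ and all $n$,*
$$U_n\le4\sqrt{NM_n\,n}\le7N(25N)^{N/2}\sqrt{n\log_2(n+1)} .$$

**Corollary 3 (Rates for a fixed alphabet).** *Fix $N\ge2$.*

*(i) The minimax U-calibration error is $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, for oblivious and for adaptive adversaries.*

*(ii) With probability 1, $F_h$ has regret $O(\sqrt{L_n^{\ell*}}\log n+\log^2n)$, uniformly in $\ell$.*

*(iii) With probability 1, $F_h$ has $\limsup_n L_n^\ell/L_n^{\ell*}\le1$ for all $\ell$ with $L_n^{\ell*}/\log^2n\to\infty$.*

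The lower bound in (i) is the classical one for fair coin flips and the error loss. The rest follows from Theorem 2, letting $\delta\to0$ for (ii) and (iii).

**Bounds of Kleinberg et al. and Luo et al.** Kleinberg, Paes Leme, Schneider and Teng [KLST23] proved $U_n=O(\sqrt n)$ for $N=2$, using that binary losses decompose into a one-parameter family of threshold losses. For general $N$ they obtained $U_n^{\rm ps}=O(N\sqrt n)$.

Luo, Senapati and Sharan [LSS24] determined the minimax rate $U_n^{\rm ps}=\Theta(\sqrt{Nn})$. They also bounded $U_n$ for restricted families, such as Lipschitz losses and families with small covering numbers, and asked for the optimal bound on $U_n$ itself. Covering arguments do not give the rate $\sqrt n$ for the full family, which is as rich as the gradients of Lipschitz concave functions of $N-1$ variables.

**Other bounds.** To our knowledge, the best previous bound on $U_n$ for general fixed $N$ was of order $n^{N/(N+1)}$. It follows from calibration on a grid [FV98, KLST23], and the same exponent appears in multiclass omniprediction [HTY26]. Theorem 2 lowers this exponent to $1/2$ for every $N$.

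Related guarantees restrict the users, for example to few actions [RS24] or to particular families of losses [LLR26]. The recent papers [FLMS26, NOR26] address a different question, namely adapting to the best rate of each individual loss.

Part (i) of Theorem 2 has the form of Hutter's bound. His holds in expectation, against an informed predictor from a general class. Ours holds on individual sequences, against constant actions.

## 5 Loss Bound Proof

**The forecaster.** Fix $\rho\in\{h,s\}$ and $\varepsilon:=1/(12N)$. The forecaster $F_\rho$ runs in epochs. It keeps a *reserve*, a finite list $v_1,\dots,v_m\in\mathbb R_+^N$ that spans $\mathbb R^N$. The initial reserve is $e_1,\dots,e_N$. During an epoch the reserve is fixed, and we set
$$\sigma:=\sum_iv_i,\qquad Z:=\Big\{\sum_i\tau_iv_i:\ |\tau_i|\le1\Big\}.$$
Let $\|\cdot\|$ be the norm with unit ball $Z$. Note that $\|\sigma\|\le1$.

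The reserve is used to absorb rounding errors. A vector that is only roughly proportional to a forecast becomes exactly proportional to it once a small part of the reserve is added.

*Opening an epoch.* Choose a maximal set of points $a_b$ in $\{a\in\mathbb R_+^N:\|a\|=1\}$ with pairwise $\|\cdot\|$-distances greater than $\varepsilon$. Create a new cell for each point, with
$$C_b:=\mathbb R_+\cdot\big((a_b+\varepsilon Z)\cap\mathbb R_+^N\big),\qquad z_b:=a_b+\varepsilon\sigma,\qquad \hat p_b:=z_b/|z_b|_1 .$$
Each $C_b$ is generated by a compact convex set that excludes 0 and contains a strictly positive vector. So it is a cone as in Section 3. By maximality these cones cover $\mathbb R_+^N$. Start with $Y_b=Q_b=0$.

*Playing a round.* Select one of the epoch's cells $b$ by the $\rho$-rule and announce $\hat p_b$. After seeing $x_t$, update $Y_b$ and let $Q_b$ be a $\rho$-nearest point to $Y_b$ in $C_b$.

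*Closing an epoch.* The epoch ends as soon as $\sum_b\|Q_b\|\ge1$, with the sum over its cells. Move the last updated $Q_b$ back along the segment to its previous value until this sum equals 1. It stays in $C_b$. The epoch's $Y_b$ and $Q_b$ never change again.

Write $Q_b=\lambda_b(a_b+\varepsilon\sum_i\tau_{bi}v_i)$ with $\lambda_b\ge0$ and $|\tau_{bi}|\le1$. Then
$$\lambda_bz_b=Q_b+\sum_ic_{bi}v_i,\qquad c_{bi}:=\varepsilon\lambda_b(1-\tau_{bi})\in[0,2\varepsilon\lambda_b].\tag{3}$$
Since $(1-\varepsilon)\lambda_b\le\|Q_b\|\le(1+\varepsilon)\lambda_b$, we have
$$c_i:=\sum_bc_{bi}\le\frac{2\varepsilon}{1-\varepsilon}\le3\varepsilon<1 .\tag{4}$$
The new reserve consists of all $(1-c_i)v_i$ and all $\lambda_bz_b$. It still spans $\mathbb R^N$. By (3), its sum is $\sigma+\sum_bQ_b$.

**Main steps.** Consider the situation after round $n$, and let $\kappa_n$ be the number of closed epochs. Let $b$ range over the cells of all epochs so far. In the next three paragraphs we prove that, on every run,
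$$\sum_b\langle\ell_{\hat p_b},Q_b\rangle\le\phi\Big(\mathbf 1+\sum_bQ_b\Big)\quad\text{for every loss }\ell,\tag{5}$$
$$\kappa_n\le2N\log_2(n+1),\quad\text{and there are at most }M_n\text{ cells},\tag{6}$$
$$\sqrt{\sum_b\rho(Y_b,Q_b)}\le\sqrt{\sum_b\rho(Y_b,C_b)}+2\sqrt{\kappa_n}.\tag{7}$$

Assume these for now. The bound on the number of forecasts is part of (6). Given $\ell$, let $f$ be the loss vector of the best constant action. Then
$$L_n^\ell=\sum_b\langle\ell_{\hat p_b},Y_b\rangle,\qquad L_n^{\ell*}=\sum_b\langle f,Y_b\rangle,$$
and (5) implies
$$\sum_b\langle\ell_{\hat p_b},Q_b\rangle\le N+\sum_b\langle f,Q_b\rangle .\tag{8}$$

For $F_h$, apply (1) to each side of (8), and then use (7):
$$\sqrt{L_n^\ell}\le\sqrt{L_n^{\ell*}}+2\sqrt{\sum_bh(Y_b,C_b)}+4\sqrt{\kappa_n}+\sqrt N .$$
On the event of Theorem 1(iv), which does not depend on $\ell$ or $n$, we have $\sum_bh(Y_b,C_b)\le D_n/5$. Since $(25N)^N\ge2500$, both $\kappa_n$ and $N$ are at most $M_n/2500$. Hence
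$$4\sqrt{\kappa_n}+\sqrt N\le0.1\sqrt{M_n}\le0.1\sqrt{D_n/5}.$$
Therefore
$$\sqrt{L_n^\ell}\le\sqrt{L_n^{\ell*}}+2.1\sqrt{D_n/5}\le\sqrt{L_n^{\ell*}}+\sqrt{D_n}.$$
Squaring proves part (i).

For $F_s$, inequality (8) and Cauchy–Schwarz give
$$\sup_\ell\big(L_n^\ell-L_n^{\ell*}\big)\le N+\sum_b|Y_b-Q_b|_1\le N+\sqrt{NM_n}\sqrt{\sum_bs(Y_b,Q_b)} .$$
By (7), Theorem 1(v), Jensen's inequality and $\kappa_n\le n$, the last square root has expectation at most $3\sqrt n$. As $N\le\sqrt{NM_nn}$, part (ii) follows. $\square$

**The reserve inequality (5).** Fix an epoch with reserve $(v_i)$. The forecast $\hat p_b$ is proportional to $z_b$, so $\langle\ell_{\hat p_b},\lambda_bz_b\rangle=\phi(\lambda_bz_b)$. Also $\langle\ell_{\hat p_b},v_i\rangle\ge\phi(v_i)$. By (3),
$$\langle\ell_{\hat p_b},Q_b\rangle\le\phi(\lambda_bz_b)-\sum_ic_{bi}\,\phi(v_i).$$
Sum over the cells of the epoch. By homogeneity, the right-hand side becomes the increase of $\sum_{v\in\text{reserve}}\phi(v)$ from the old reserve to the new one.

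For the purpose of analysis, make the same update in the unfinished epoch. This is allowed because (3) and (4) only require $\sum_b\|Q_b\|\le1$.

The increases telescope, and the initial value is nonnegative. So the left-hand side of (5) is at most $\sum_v\phi(v)$ over the final reserve. That reserve sums to $\mathbf 1+\sum_bQ_b$, and superadditivity of $\phi$ gives (5). $\square$

**The number of cells (6).** Within an epoch the balls $a_b+\frac\varepsilon2Z$ are disjoint and lie in $(1+\frac\varepsilon2)Z$. So an epoch has at most $(1+2/\varepsilon)^N\le(25N)^N$ cells.

To count epochs, we first show that for any finitely many vectors $u_b$,
$$\operatorname{vol}\Big(Z+\sum_b[-u_b,u_b]\Big)\ge\Big(1+\sum_b\|u_b\|\Big)\operatorname{vol}Z.\tag{9}$$
Let $u\ne0$, and let $P$ be the orthogonal projection onto $u^\perp$. Adding $[-u,u]$ to a convex body $A\supseteq Z$ increases its volume by
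$$2|u|_2\operatorname{vol}_{N-1}(PA)\ge2|u|_2\operatorname{vol}_{N-1}(PZ).$$
Every chord of $Z$ parallel to $u$ has $\|\cdot\|$-length at most 2, hence Euclidean length at most $2|u|_2/\|u\|$. By Fubini's theorem the increase is therefore at least $\|u\|\operatorname{vol}Z$. Adding the segments one at a time proves (9).

When an epoch closes, put $u_b:=\lambda_bz_b$. Since $\|z_b\|\ge1-\varepsilon$ and $\sum_b\lambda_b\ge1/(1+\varepsilon)$, we get $1+\sum_b\|u_b\|\ge2/(1+\varepsilon)$. By (4) the new body $Z'$ contains $(1-3\varepsilon)(Z+\sum_b[-u_b,u_b])$. Thus
$$\frac{\operatorname{vol}Z'}{\operatorname{vol}Z}\ge(1-3\varepsilon)^N\frac2{1+\varepsilon}\ge\frac34\cdot\frac{48}{25}>\sqrt2 .$$

Initially $\operatorname{vol}Z=2^N$. By Theorem 1(i), each coordinate of $Q_b$ is at most $|Y_b|_1$. This also holds for a $Q_b$ that was moved back, since it holds at both ends of the segment. Up to time $n$ we therefore have $\sigma(x)\le n+1$ for all $x$, and so $Z\subseteq[-n-1,n+1]^N$.

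It follows that $2^{\kappa_n/2}\le(n+1)^N$. There are at most $\kappa_n+1\le3N\log_2(n+1)$ epochs, which proves (6). $\square$

**The last round of an epoch (7).** Every $Q_b$ is a nearest point to $Y_b$, except for at most one cell in each closed epoch. For that cell let $Y^-$ and $Q^-$ be the values before the last round. By the triangle inequality,
$$\sqrt{\rho(Y_b,Q^-)}\le1+\sqrt{\rho(Y^-,C_b)}\le2+\sqrt{\rho(Y_b,C_b)} .$$
The final $Q_b$ lies between $Q^-$ and a nearest point to $Y_b$. By convexity of $\rho(Y_b,\cdot)$ it obeys the same bound. Minkowski's inequality now gives (7), which completes the proof of Theorem 2. $\square$

The proof of (5) extends the be-the-leader argument [KV05] by letting each forecast draw on fractions of many earlier ones. Counting updates by volume growth resembles the rarely switching technique for linear bandits [APS11].

## 6 Large Alphabets

For a loss fixed in advance, the average regret becomes small after order $N$ rounds. For a loss chosen in hindsight it stays above $1/\log N$, up to a constant, for almost $N^2$ rounds.

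**Theorem 4 (Lower bound).** *There is $c>0$ such that for all sufficiently large $N$, all $n\le cN^2/\ln^2N$ and every forecaster, some fixed sequence $x_1\dots x_n$ gives*
$$U_n\ge c\,n/\ln N .$$

At the largest such $n$, this reads $U_n=\Omega(N\sqrt n/\ln^2N)$. It exceeds the minimax pseudo error by a factor of order $\sqrt N/\ln^2N$.

**Proof.** We draw the sequence at random, independently of the forecaster's coins, and build a loss from the completed play. A lower bound on the expected regret then holds for some fixed sequence. Put
$$k:=\lfloor N/2\rfloor,\quad\theta:=4/k,\quad\lambda:=8\ln k,\quad\Gamma:=\lambda+1,\quad\gamma:=16\lambda^2/k .$$
Split the rounds into $J$ phases of length $\lfloor k/4\rfloor$, the last possibly shorter. Let $j(t)$ be the phase of round $t$. For small $c$ and large $N$ we have $J\gamma\le1/64$, $J\le k/2$ and $n\le k^2$.

*The sequence.* Draw *markers* $m_1,\dots,m_J$ from $\{k+1,\dots,2k\}$ uniformly without replacement. Given the markers, the symbols are independent. With probability $1/2$ the symbol $x_t$ is $m_{j(t)}$, and otherwise it is uniform on $\{1,\dots,k\}$. Let $\mathcal F_t$ be generated by $m_1,\dots,m_{j(t)}$, the symbols before round $t$, and $p_1,\dots,p_t$.

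*Projected symbols.* For $p\in\Delta$ define $\bar p\in\mathbb R^k$ and $S(p)$ by
$$\bar p(i):=\min\{p(i),\theta\},\qquad S(p):=\{i\le k:p(i)>\theta\}.$$
Then $|S(p)|\le k/4$.

Let $\Pi_t$ be the orthogonal projection of $\mathbb R^k$ onto the vectors orthogonal to $\mathbf 1$ and to all $\bar p_r$ with $r\le t$ and $j(r)=j(t)$. It is $\mathcal F_t$-measurable and has trace at least $k/2$. Let $\zeta_t:=\Pi_te_{x_t}$ if $x_t\le k$, and $\zeta_t:=0$ otherwise. Then $\mathbf E[\zeta_t\mid\mathcal F_t]=0$, and the coordinates of $\zeta_t$ sum to 0. For $u\le n$ put
$$\eta_u:=\sum_{r\ge u,\ j(r)=j(u)}\zeta_r,\qquad a_u:=\tfrac k{16}\,\bar p_u-\eta_u .$$
By construction,
$$\langle\eta_u,\bar p_t\rangle=0\qquad\text{if }t\le u\text{ and }j(t)=j(u).\tag{10}$$

*A likely event.* Let $v$ be an $\mathcal F_u$-measurable unit vector and $r\ge u$. Given $\mathcal F_r$, the variable $\langle\zeta_r,v\rangle$ has mean 0, modulus at most 1, and variance at most $1/(2k)$. Use $e^z\le1+z+z^2$ for $|z|\le1$. It follows that a sum of at most $k/4$ such terms exceeds $\lambda$ in modulus with probability at most $2e^{1/8-\lambda}\le3k^{-8}$.

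Let $\mathcal G$ be the event that both of the following hold:

- $|\sum_{r=u}^{u'}\zeta_r(i)|\le\lambda$ for all $i\le k$ and all $u\le u'$ in a common phase.
- $|\langle\eta_u,\bar p_t-\bar p_u\rangle|\le\lambda|\bar p_t-\bar p_u|_2$ for all $t<u\le n$.

These are at most $(k+1)n^2\le2k^5$ conditions, so $\mathbf P[\mathcal G^c]\le6k^{-3}$. On $\mathcal G$ we have $|a_u|_\infty\le\Gamma$, and always $|a_u|_\infty\le k$.

*The loss.* Set $\bar p_{n+1}=\eta_{n+1}=a_{n+1}:=0$ and $j(n+1):=J$. The actions are the pairs $(u,S)$ with $1\le u\le n+1$, $S\subseteq\{1,\dots,k\}$ and $|S|\le k/4$. The expected *reward* of $(u,S)$ under $p$ is the affine function
$$g_{u,S}(p):=\sum_{i\le k}a_u(i)p(i)+\sum_{i\in S}\big(\Gamma-a_u(i)\big)\big(p(i)-\theta\big)-\tfrac k{32}|\bar p_u|_2^2+\sum_{j>j(u)}\big(\gamma-p(m_j)\big).$$
Its reward on symbol $x$ is $g_{u,S}(e_x)$. Since $\theta|S|\le1$ and $|\bar p_u|_2^2\le\theta$, this has modulus at most $3\Gamma+2\le4\Gamma$ on $\mathcal G$. For large $k$ it always has modulus at most $3k$. The action $(n+1,\emptyset)$ has reward 0 on every symbol.

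On $\mathcal G$ we use the loss $\frac12-g/(8\Gamma)\in[0,1]$. Off $\mathcal G$ we use the zero loss.

On $\mathcal G$ we have $\Gamma\ge a_u(i)$, so $S=S(p)$ maximizes $g_{u,S}(p)$ for each $u$. The maximum is $V_u(p)+\Gamma\sum_{i\le k}(p(i)-\theta)_+$, where
$$V_u(p):=\langle a_u,\bar p\rangle-\tfrac k{32}|\bar p_u|_2^2+\sum_{j>j(u)}\big(\gamma-p(m_j)\big).$$
Our user responds to $p$ with $S(p)$ and the smallest $u$ maximizing $V_u(p)$.

*Actions with $u\le t$ do badly in round $t$.* Whether or not $\mathcal G$ holds, let $u(t)$ be the smallest maximizer of $V_u(p_t)$ among $u\le t$. This index is $\mathcal F_t$-measurable. Indeed, the terms $\zeta_r$ with $r\ge t$ are orthogonal to $\bar p_t$ whenever they occur in such an $a_u$, and the future markers contribute the same amount for all $u\le t$.

Write $u=u(t)$, $S=S(p_t)$ and $G_t:=g_{u,S}(e_{x_t})$. Let $\alpha:=a_u$ if $j(u)<j(t)$, and $\alpha:=a_u+\eta_t$ if $j(u)=j(t)$. Then $\alpha$ is $\mathcal F_t$-measurable and $\sum_i\alpha(i)\le k/16$. Moreover $|\alpha|_\infty\le k$ always, and $|\alpha|_\infty\le\Gamma$ on $\mathcal G$.

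With $\alpha$ in place of $a_u$, the first two sums in $G_t$ have conditional mean
$$\frac1{2k}\sum_i\alpha(i)-\Big(\theta-\frac1{2k}\Big)\sum_{i\in S}\big(\Gamma-\alpha(i)\big)\le\frac1{32}+\big(|\alpha|_\infty-\Gamma\big)_+ .$$
The quadratic term is nonpositive, and the terms $\gamma$ add at most $1/64$. What remains has conditional mean at most $-1/8$:

- If $j(u)<j(t)$, the last sum penalizes the current marker, which contributes $-1/2$.
- If $j(u)=j(t)$, we must account for $a_u-\alpha=-\eta_t$. The terms $\zeta_r$ with $r>t$ contribute mean 0, as does $\theta\sum_{i\in S}\zeta_t(i)$. This leaves
$$-\frac1{2k}\sum_{i\le k,\ i\notin S}(\Pi_t)_{ii}\le-\frac1{2k}\Big(\frac k2-\frac k4\Big)=-\frac18 .$$

Altogether,
$$\mathbf E\,G_t\le-\tfrac5{64}+k\,\mathbf P[\mathcal G^c].\tag{11}$$

*Actions with $u>t$ are rarely taken in round $t$.* Let $\mathcal E_t$ be the event that for some $j'>j(t)$ the average of $p_t(m_j)$ over $j(t)<j\le j'$ exceeds $\gamma/2$. Given $\mathcal F_t$, these variables are nonnegative and exchangeable, with mean at most $2/k$. Their running averages form a reversed martingale, so Doob's inequality gives
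$$\mathbf P[\mathcal E_t]\le\frac4{k\gamma}=\frac1{4\lambda^2}.$$

For $u>t$ put $d:=\bar p_t-\bar p_u$. By (10),
$$V_u(p_t)-V_t(p_t)=-\tfrac k{32}|d|_2^2-\langle\eta_u,d\rangle-\sum_{j(t)<j\le j(u)}\big(\gamma-p_t(m_j)\big).$$
We claim this is nonpositive on $\mathcal G\setminus\mathcal E_t$. If $j(u)=j(t)$ or $u=n+1$, the middle term vanishes and the sum is nonnegative. Otherwise the sum is at least $\gamma/2$, while the first two terms total at most
$$\lambda|d|_2-\tfrac k{32}|d|_2^2\le8\lambda^2/k=\gamma/2 .$$
So on $\mathcal G\setminus\mathcal E_t$ the user takes $(u(t),S(p_t))$ and receives $G_t$. On $\mathcal G\cap\mathcal E_t$ the user receives at most $G_t+8\Gamma$.

*Conclusion.* Let $R_t$ be the user's reward on $\mathcal G$, and 0 off $\mathcal G$. By (11) and $|G_t|\le3k$,
$$\mathbf E\,R_t\le-\frac5{64}+4k\cdot6k^{-3}+\frac{2\Gamma}{\lambda^2}\le-\frac1{16}$$
for large $k$. A constant action earns 0, so the regret is at least $-\sum_tR_t/(8\Gamma)$. Its expectation is at least $n/(128\Gamma)$. $\square$

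Using a maximum of nearly orthogonal affine functions with decreasing offsets is an idea from oracle lower bounds in convex optimization, which go back to [NY83].

## 7 Conclusions

**Generalization.** Theorem 2 assumes nothing about the sequence, the number of actions or the tie-breaking rule. It extends to side information with $m$ possible values, such as the last few symbols. Run one copy of $F_h$ per value and apply the theorem to each with $\delta/m$. By Cauchy–Schwarz, part (i) then holds with $mD_n$ in place of $D_n$, against the best map from side information to actions.

**Optimality properties.** For each fixed alphabet the exponent $1/2$ is optimal, and the bound for $F_s$ is within a factor $O(\sqrt{\log n})$ of the minimax value. By Theorem 4, no bound of the form $N^{a}\sqrt n\,\mathrm{polylog}(Nn)$ with $a<1$ holds for all $N$ and $n$. In particular, U-calibration is polynomially harder in $N$ than pseudo U-calibration.

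**Outlook.** We have not determined the dependence on $N$. Up to logarithms, the best coefficient of $\sqrt n$ that is valid for all $n$ lies between $N$ and $N^{O(N)}$. We also do not know whether the factor $\sqrt{\log n}$ is needed for $N\ge3$. The forecasters maintain exponentially many cells in $N$, so an efficient version would need a different covering step.

**Summary.** Mixture dominance bounds a Hellinger distance that involves no loss, and this distance controls all bounded losses on a single event. A reserve of past counts keeps the number of distinct forecasts logarithmic, and with it the cost of the mixture polylogarithmic. This yields a first-order regret bound for all users at once, and U-calibration error $n^{1/2+o(1)}$ for every fixed alphabet.
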